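# SetBoost: Anytime Prediction with Optimal Uniform Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a single sequence of weak predictors can compete with the best ensemble for every time budget. Let γ be the minimum eigenvalue of the predictors' correlation matrix divided by the condition number of the loss. SpeedBoost guarantees a fraction $1-e^{-\gamma^2}$ of the optimal improvement in loss, and later work raised this to $1-e^{-\gamma}$. We give an algorithm, SetBoost, with a strictly better guarantee for every $\gamma<1$. For $\gamma\le 1/2$ it guarantees the fraction γ, and we prove that no deterministic sequence can guarantee more. For randomized sequences the optimal fraction is $\Theta(1/\log(1/\gamma))$. For deterministic sequences after a warm-up period it is $\Theta(\gamma^{2/3})$. These results use exact subset selection during training. A randomized variant that only solves convex programs also exceeds $1-e^{-\gamma}$ at large budgets.

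## 1 Introduction

A deployed predictor often does not know how long it will be allowed to run. A controller may need an answer early, or a server may shorten its deadlines under load. An ensemble can cope with this by evaluating its members in a fixed order and reporting a combination of those that have finished. The order is chosen once, during training, although the best ensembles for two different deadlines may have no member in common.

Grubb and Bagnell [8] showed that a greedy order is uniformly near-optimal. Whenever one of its weak predictors finishes, it has achieved a fraction $1-e^{-\gamma^2}$ of the best improvement in loss available in that time. Their analysis builds on the submodularity ratio of Das and Kempe [3]. The fraction was improved to $1-e^{-\gamma}$ by Hu et al. [11] for linear prediction with costs, and by Elenberg et al. [7] for general losses with unit costs. Hu et al. also prove the bound $1-e^{-\gamma T/B}$ at time $T$ against a competitor with budget $B$. These are the best published guarantees we know for this setting.

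We ask for the best guarantee that any order can provide. The table summarizes our results. All guarantees allow arbitrary costs, and $\tau_{\max}$ is the largest cost of one weak predictor. The upper bounds are unconditional and hold for least squares.

| Sequence | Times covered | Guarantee | Upper bound |
|---|---|---|---|
| Deterministic, $\gamma\le 1/2$ | as in [8] | $\gamma$ | $\gamma$ |
| Deterministic, $\gamma>1/2$ | as in [8] | $1-\gamma e^{1/\gamma-2}$ | $\gamma$ |
| Randomized | as in [8], see (2) | $1/(16\ln(3/\gamma))$ | $O(1/\log(1/\gamma))$ |
| Deterministic, $\gamma\le 2^{-12}$ | all $T\ge 4\gamma^{-1/3}\tau_{\max}$ | $\gamma^{2/3}/16$ | $4\gamma^{2/3}$ |

These guarantees have a price in training time. The algorithms call exact subset selection, which is NP-hard in general [12]. For general functions with submodularity ratio γ, Harshaw et al. [10] show that polynomially many value queries cannot beat $1-e^{-\gamma}$. Smooth losses have more structure. We use it to obtain an expected ratio arbitrarily close to $\gamma(1-e^{-1/\gamma})$, at all sufficiently large budgets, by convex programming alone.

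The closest methods come from incremental maximization under cardinality constraints. Bernstein et al. [1] concatenate optimal sets of growing size and order each by backward deletion. Disser and Weckbecker [5] extend this to an abstract class of objectives with a prefix property like our Lemma 5.1. Disser et al. [4] randomize the scales. Bienkowski et al. [2] beat the greedy ratio for submodular objectives by targeting a set of maximum marginal density and adding its elements greedily. SetBoost uses the same two ingredients, and the maximum-density rule is also standard in ordering problems [9]. Our contribution there is the analysis with costs and correlated predictors, together with the matching upper bound. Our convex variant uses the perspective relaxation and randomized rounding, which have been studied for a single sparsity level [6, 13, 14].

We first fix the framework and describe SetBoost. We then study regression problems that limit every anytime predictor, and finally prove the guarantees.

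## 2 Anytime Prediction Framework

Let $\mathcal H$ be a finite set of weak predictors, standardized to zero mean and unit variance, with covariance matrix $C$. Each $h$ has a cost $\tau(h)>0$, and $\tau(S)=\sum_{h\in S}\tau(h)$. The loss $\mathcal R$ is λ-strongly convex and Λ-strongly smooth. We assume that

$$\gamma=\frac{\lambda}{\Lambda}\lambda_{\min}(C)$$

is positive. Note that $\gamma\le1$, and that Theorem 5.6 of [8] uses the same letter for the square of this quantity.

As in [7, 11], we measure improvement from a starting predictor $f_0$:

$$F(x)=\frac2\Lambda\Big(\mathcal R[f_0]-\mathcal R\Big[f_0+\sum_h x_hh\Big]\Big).$$

Then $F(0)=0$, and the assumptions give

$$-d^\top Cd\;\le\;F(x+d)-F(x)-\nabla F(x)\cdot d\;\le\;-\gamma\|d\|^2. \tag{1}$$

In particular, $F(x)+\gamma\|x\|^2$ is concave. The *value* of a set and the optimum for a budget are

$$z(S)=\max_{\operatorname{supp}x\subseteq S}F(x),\qquad V(T)=\max_{\tau(S)\le T}z(S).$$

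Let $S_T$ attain $V(T)$. The function $z$ is monotone, and $V$ is a nondecreasing, right-continuous step function.

An anytime predictor is an ordering $G$ of $\mathcal H$, with weights refit for each prefix. A *completion time* is the cost of a nonempty prefix. Let $G_{\langle T\rangle}$ be the longest prefix of cost at most $T$. Let $G_{[T]}$ be the shortest prefix of cost at least $T$, or all of $G$ if there is none.

The ordering has *uniform ratio* $r$ if $z(G_{\langle T\rangle})\ge rV(T)$ at every completion time $T$. This is the guarantee studied in [8]. Since $V$ is monotone, it is equivalent to

$$z(G_{[T]})\ge rV(T)\quad\text{for all }T>0. \tag{2}$$

A random ordering has uniform ratio $r$ if (2) holds in expectation for each $T$.

We will sometimes construct lists with repetitions or omissions. Deleting repetitions and appending the omitted predictors can only enlarge the sets $G_{\langle T\rangle}$ and $G_{[T]}$. It therefore suffices to prove guarantees for such lists.

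## 3 SetBoost

A greedy step may recover only a fraction γ of the rate of improvement offered by a whole set. The bound $1-e^{-\gamma}$ charges this loss at every step. SetBoost instead commits to a set and finishes it, so the loss applies only to the set currently being evaluated.

Algorithm 1 orders one set by cost-weighted orthogonal matching pursuit. Algorithm 2 selects the sets.

> **Algorithm 1** Forward$(A,S)$
>
> **Given:** disjoint sets $A$ and $S$. Let $P$ be the empty list.
>
> **while** $P$ does not contain all of $S$ **do**
> 1. Let $x$ maximize $F$ over vectors supported on $A\cup P$.
> 2. Append to $P$ an $h\in S\setminus P$ maximizing $(\nabla_hF(x))^2/\tau(h)$.
>
> **return** $P$

> **Algorithm 2** SetBoost
>
> **Given:** objective $F$ and costs τ. Let $A$ be the empty list.
>
> **while** $A$ does not contain all of $\mathcal H$ **do**
> 1. Choose a nonempty $S\subseteq\mathcal H\setminus A$ maximizing $(z(A\cup S)-z(A))/\tau(S)$.
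> 2. Append Forward$(A,S)$ to $A$.
>
> **return** $A$

## 4 Case Studies

Any positive definite correlation matrix $C$ and vector $b$ arise from a least squares problem: take centered predictors with Gram matrix $C$ and a target whose inner products with them are $b$. In this case $\lambda=\Lambda$ and

$$F(x)=2b\cdot x-x^\top Cx,\qquad z(S)=b_S^\top C_S^{-1}b_S.$$

Our examples consist of mutually orthogonal *blocks*, each with minimum eigenvalue γ. Values add across blocks.

### 4.1 Regression with Uneven Costs

Consider a block with one *key* and $m\ge1$ *partners*. Let $C=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top$, and let $b$ be nonzero only at the key. Subsets without the key have value zero. The diagonal entries of $C^{-1}$ equal

$$\frac1\gamma\Big(1-\frac{1-\gamma}{\gamma+(1-\gamma)(m+1)}\Big)\ge\frac{m}{(m+1)\gamma}.$$

Hence the key alone has at most a fraction $\gamma(1+1/m)$ of the block's value.

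We make values grow rapidly with cost, as in the example of Hu et al. [11]. Every expensive key must then be preceded by a partner, but there is never time to evaluate that partner.

**Proposition 4.1.** *For every $\gamma\in(0,1]$ and $r>\gamma$, there is a least squares problem with parameter γ in which no ordering has uniform ratio $r$.*

*Proof.* Choose $m$ and $\epsilon>0$ with $re^{-2\epsilon}>\gamma(1+1/m)+\epsilon$. For $\eta>0$ put $a=\epsilon/\eta$ and $\omega=\eta^{2/3}$. Take η small enough that

$$a>1,\qquad \omega<\tfrac12,\qquad (1-\omega)^{a-1}\le\epsilon,\qquad 2\omega^2<\eta/m.$$

Let $k_j=(1+\eta)^j$. For $j=0,\dots,J$, create a block of value $k_j^a$ whose key costs $k_j$ and whose partners each cost $\eta k_j/m$. The whole block costs $k_{j+1}$. Taking the largest block that fits in the budget gives

$$V(T)\ge(1+\eta)^{-2a}T^a\ge e^{-2\epsilon}T^a\qquad(2\le T\le k_{J+1}). \tag{3}$$

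Call a key *heavy* if its partners each cost at least 2. Once heavy keys exist, the total value $Z$ of the other blocks does not depend on $J$. Choose $J$ so that key $J$ is heavy and $re^{-2\epsilon}(\eta k_J)^a>Z$.

Suppose an ordering has uniform ratio $r$. We claim:

(∗) At each completion time $T\in[2,k_{J+1}]$, the prefix contains a key of cost greater than $(1-\omega)T$ and one of its partners.

Indeed, the keys in the prefix have total cost at most $T$. So the blocks whose keys cost at most $(1-\omega)T$ contribute at most $((1-\omega)T)^{a-1}T\le\epsilon T^a$. At most one other key fits, and without a partner it contributes at most $\gamma(1+1/m)T^a$. By (3), the total would be less than $rV(T)$. This proves (∗).

Let the first heavy key in the ordering be key $j$. Say it starts at time $t$ and finishes at $T=t+k_j$. The value at time $t$ is at most $Z<rV(\eta k_J)$, so $t<\eta k_J$. Thus $2\le T\le k_{J+1}$.

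The key supplied by (∗) at $T$ is the most expensive one in the prefix, so it is key $j$. It follows that $t<\omega T$ and $T<2k_j$. It also follows that a partner of key $j$ finishes at some time $T'\in[2,t]$.

By (∗) at $T'$, all partners evaluated by then cost less than $\omega T'$ in total. Therefore

$$\eta k_j/m<\omega T'<\omega^2T<2\omega^2k_j,$$

contrary to the choice of η. □

### 4.2 Regression with Equal Costs

Now let all costs be 1. A block of size $m\ge2$ and value $W$ is given by

$$C=\gamma I+(1-\gamma)\frac{mI-\mathbf 1\mathbf 1^\top}{m-1},\qquad b=\sqrt{\gamma W/m}\;\mathbf 1.$$

The all-ones vector is an eigenvector of every principal submatrix of $C$. So $j<m$ members of the block have value

$$\frac{\gamma Wj/m}{\gamma+(1-\gamma)(m-j)/(m-1)}\le\frac{\gamma j}{m-j}W. \tag{4}$$

**Proposition 4.2.** *Let $\gamma\le1/64$.*

*(a) In some least squares problem with parameter γ, every random ordering has uniform ratio at most $4/L$, where $L=\lfloor\frac12\log_2(1/\gamma)\rfloor$.*

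*(b) For every integer $m\ge2$ there is such a problem with unit costs in which every ordering has a completion time $T\ge m$ with $z(G_{\langle T\rangle})\le4\gamma^{2/3}V(T)$.*

*Proof.* (a) For $j=1,\dots,L$, use a block of size $L+j$ and value $2^j$. Then $V(L+j)\ge2^j$. At most one block is completed by time $2L$, and block $i$ cannot be complete before time $L+i$. By (4), incomplete blocks contribute at most $2L\gamma2^{L+1}\le4L2^{-L}\le2$ in total. Every ordering therefore satisfies

$$\sum_{j=1}^L2^{-j}z(G_{[L+j]})\le2+2.$$

Taking expectations proves the claim.

(b) Let $D=\lceil\gamma^{-1/3}\rceil+1$. Use a block of size $m$ and value $\gamma^{2/3}$, and a block of size $Dm$ and value 1. If at most $m/2$ of the first $m$ predictors come from the small block, the value at time $m$ is at most

$$\gamma^{5/3}+\gamma/(D-1)\le2\gamma^{2/3}V(m).$$

Otherwise the large block lacks more than $m/2$ members at time $Dm$. The value then is at most $\gamma^{2/3}+2D\gamma\le4\gamma^{2/3}$, while $V(Dm)\ge1$. □

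## 5 Theoretical Analysis

We first give two ways to order a fixed set. The first makes steady progress from the start. The second retains much more value when the set is nearly complete. We then combine them to match the bounds of Section 4.

### 5.1 Greedy Maximization Within a Set

The one-step estimate below is the usual one for orthogonal matching pursuit [7, 11]. Because the target set stays fixed, it yields a linear rate of progress.

**Lemma 5.1.** *For nonempty $S$, every prefix $P$ of* Forward$(A,S)$ *satisfies*

$$z(A\cup P)-z(A)\ge\gamma\,\frac{\tau(P)}{\tau(S)}\,\big(z(A\cup S)-z(A)\big).$$

*Proof.* We use induction on $P$. Put $\Delta=z(A\cup S)-z(A)$, $u=z(A\cup P)-z(A)$, $p=\tau(P)/\tau(S)$ and $Q=S\setminus P$.

The gradient $g$ at the optimum on $A\cup P$ vanishes on that set. The upper bound in (1) gives $\Delta-u\le\|g_Q\|^2/(4\gamma)$. By the lower bound in (1), the next predictor $h$ gains at least

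$$\frac{g_h^2}{4}\ge\frac{\tau(h)}{\tau(Q)}\frac{\|g_Q\|^2}{4}\ge\gamma\frac{\tau(h)}{\tau(Q)}(\Delta-u).$$

The resulting lower bound on the total gain is nondecreasing in $u$, and $u\ge\gamma p\Delta$ by induction. The total gain is therefore at least

$$\gamma p\Delta+\gamma\frac{\tau(h)}{\tau(S)}\cdot\frac{1-\gamma p}{1-p}\Delta\ \ge\ \gamma\Big(p+\frac{\tau(h)}{\tau(S)}\Big)\Delta.\qquad\square$$

### 5.2 Nearly Complete Sets for Smooth Losses

**Lemma 5.2.** *Let $S$ have cost $k>0$.*

*(a) There is an ordering of $S$ in which every prefix $A$ with $\tau(A)\ge k/(1+\gamma)$ has $z(A)\ge z(S)/4$.*

*(b) Suppose all costs are at most 1. Let $N>2$ and $\theta_0\in(0,1)$ satisfy $\theta_0\le\gamma(1-\theta_0)(N-2)$. There is an ordering of $S$ in which every prefix $A$ with $\tau(A)>1$ has*

$$z(A)\ge\theta_0\Big(\frac{\tau(A)-1}{k}\Big)^Nz(S).$$

*Proof.* Let $x$ attain $z(S)$, and let $x_A$ be $x$ with the coordinates outside $A$ set to zero. For nonempty $A\subseteq S$ and $\theta\in(0,1]$, define

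$$\psi(A,\theta)=\frac{k\,F(\theta x_A)}{\theta\,\tau(A)}.$$

Since $F$ is concave and $F(0)=0$, lowering θ cannot decrease ψ. Concavity of $F+\gamma\|\cdot\|^2$ gives

$$\psi(S,\theta)\ge z(S)+\gamma(1-\theta)\|x\|^2. \tag{5}$$

Suppose $|A|\ge2$ and put $y=\theta x_A$. By (1),

$$\sum_{h\in A}\big(F(y)-F(y-y_he_h)\big)\le\nabla F(y)\cdot y+\|y\|^2\le F(y)+\theta^2\|x\|^2.$$

For some $h$, the corresponding term is at most $\tau(h)/\tau(A)$ times the right side. With $A'=A\setminus\{h\}$, this rearranges to

$$\psi(A',\theta)\ge\psi(A,\theta)-\|x\|^2\int_{\tau(A')}^{\tau(A)}\frac{\theta k}{s^2}\,ds. \tag{6}$$

We start from $S$, delete such elements one at a time, and reverse the order of deletion.

For (a), always use $\theta=1/2$. While $\tau(A)\ge k/(1+\gamma)$, the losses in (6) total at most $\gamma\|x\|^2/2$. By (5), $\psi(A,1/2)\ge z(S)$. Hence $z(A)\ge\tau(A)z(S)/(2k)\ge z(S)/4$.

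For (b), use $\theta_A=\theta_0((\tau(A)-1)/k)^{N-1}$ while $\tau(A)>1$, and then finish arbitrarily. These values decrease as $A$ shrinks. Since $\tau(A')\ge\tau(A)-1$, we have $\theta_A\le\theta_0(s/k)^{N-1}$ throughout the integral in (6). The losses therefore total at most

$$\|x\|^2\theta_0\int_0^kk^{2-N}s^{N-3}\,ds=\frac{\theta_0\|x\|^2}{N-2}\le\gamma(1-\theta_0)\|x\|^2.$$

By (5), $\psi(A,\theta_A)\ge z(S)$. Thus $z(A)\ge\theta_A\tau(A)z(S)/k$, which implies the claim. □

### 5.3 Uniformly Anytime Optimality

**Theorem 5.3 (Optimal Uniformly Anytime Approximation).** *Let $G$ be the ordering produced by SetBoost. For every completion time $T$ and every budget $B>0$, with $\beta=T/B$,*

$$z(G_{\langle T\rangle})\ge\phi(\beta)V(B),\qquad
\phi(\beta)=\begin{cases}\gamma\beta,&\beta\le1/\gamma-1,\\[2pt] 1-\gamma e^{1/\gamma-1-\beta},&\beta>1/\gamma-1.\end{cases}$$

*If $\gamma<1$, then $\phi(\beta)>1-e^{-\gamma\beta}$ for all $\beta>0$. If $\gamma\le1/2$, then SetBoost has uniform ratio γ, and no deterministic algorithm guarantees a larger one.*

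*Proof.* Consider the iteration that adds the last predictor of $G_{\langle T\rangle}$. Let $A$ be the list at its start, and put $s=\tau(A)/B$. We may assume $z(A)<V(B)$.

Suppose this iteration or an earlier one starts from $A'$. Then $S_B\setminus A'$ is a candidate, so the chosen set $S$ gains at least $(V(B)-z(A'))/B$ per unit cost. Each completed iteration thus multiplies the gap to $V(B)$ by at most $1-\tau(S)/B\le e^{-\tau(S)/B}$. Hence

$$V(B)-z(A)\le e^{-s}V(B).$$

By Lemma 5.1, the current iteration has gained at least $\gamma(\beta-s)(V(B)-z(A))$ by time $T$. Therefore

$$V(B)-z(G_{\langle T\rangle})\le V(B)\max\{0,\;e^{-s}(1-\gamma(\beta-s))\}.$$

The function $e^{-s}(1-\gamma(\beta-s))$ increases up to $s=\beta+1-1/\gamma$ and decreases afterwards. Its maximum on $[0,\beta]$ is $1-\phi(\beta)>0$, which proves the bound.

For $s\in[0,\beta]$ we also have

$$e^{-s}(1-\gamma(\beta-s))\le e^{-s-\gamma(\beta-s)}\le e^{-\gamma\beta}.$$

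The first inequality is strict unless $s=\beta$. When $\gamma<1$, the second is strict unless $s=0$. So $\phi(\beta)>1-e^{-\gamma\beta}$.

Finally, $\phi(1)=\gamma$ for $\gamma\le1/2$, and Proposition 4.1 shows that this is optimal. □

At $\gamma=1/2$, the guarantees of [8], of [11] and of Theorem 5.3 are about 0.22, about 0.39, and 0.5. The theorem also speeds up convergence. It certifies a fraction $1-\epsilon$ of $V(B)$ at completion times beyond $B(1/\gamma+\ln(1/\epsilon))$, whereas the bound of [11] requires $B\ln(1/\epsilon)/\gamma$.

Randomization gives a much larger gain. We finish only a few optimal sets, chosen at widely spaced random values, so that earlier sets hardly delay later ones.

> **Algorithm 3** Randomized SetBoost
>
> **Given:** objective $F$, costs τ, and $D=3/\gamma$.
>
> With probability $1/4$, **return** the SetBoost ordering. Otherwise:
> 1. Draw ξ uniformly from $[0,1)$ and put $v_j=D^{2(j+\xi)}$ for $j\in\mathbb Z$.
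> 2. Let $M_j$ be a cheapest set of value at least $v_j$, and let $k_j$ be its cost. Put $k_j=\infty$ if there is none.
> 3. Keep the indices $j$ with $k_j<\infty$ and $k_{j+1}>Dk_j$.
> 4. **return** the kept sets $M_j$ in increasing order of $j$, each ordered by Lemma 5.2(a).

Only finitely many indices are kept, because $k_j$ is positive, nondecreasing, and takes finitely many values.

**Theorem 5.4.** *Algorithm 3 has uniform ratio $1/(16\ln(3/\gamma))$. Consequently, the optimal randomized uniform ratio is $\Theta(1/\log(1/\gamma))$ as $\gamma\to0$.*

*Proof.* Fix $T$ with $V(T)>0$. First suppose $V(DT)\ge D^2V(T)/3$. In the SetBoost ordering, either $G_{[T]}=\mathcal H$, or $G_{[T]}$ ends at a completion time $T'\ge T$. In the latter case, Theorem 5.3 with $B=DT'$ gives

$$z(G_{[T]})\ge(1-e^{-\gamma/D})V(DT)\ge\frac{\gamma}{2D}\cdot\frac{D^2}{3}V(T)=\frac{V(T)}2.$$

In either case the expectation is at least $V(T)/8$, which suffices.

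Now suppose $V(DT)<D^2V(T)/3$, and consider the other branch. The costs of successive kept sets grow by a factor greater than $D$. The sets preceding a kept $M_j$ therefore cost at most

$$\frac{k_j}{D-1}\le\frac{\gamma k_j}{1+\gamma}.$$

If $k_j\le T$, it follows that $G_{[T]}$ contains a prefix of $M_j$ of cost at least $k_j/(1+\gamma)$. By Lemma 5.2(a), its value is at least $v_j/4$.

Write the largest threshold not exceeding $V(T)$ as $v_j=D^{-2u}V(T)$. Then $u$ is uniform on $[0,1)$ and $k_j\le T$. If $D^{-2u}\ge1/3$, then $v_{j+1}>V(DT)$. In that case $k_{j+1}>DT\ge Dk_j$, so $j$ is kept. Hence

$$\mathbb E\,z(G_{[T]})\ge\frac34\cdot\frac{V(T)}4\int_0^{\ln3/(2\ln D)}D^{-2u}\,du=\frac{V(T)}{16\ln D}.$$

Proposition 4.2(a) gives the matching upper bound. □

### 5.4 Near-Optimality After a Warm-Up

Proposition 4.1 relies on single predictors that consume almost the whole budget. Once the budget is large compared with $\tau_{\max}$, a deterministic ordering can do better, even if it is interrupted between completion times.

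**Theorem 5.5.** *If $\gamma\le2^{-12}$, there is an ordering with*

$$z(G_{\langle T\rangle})\ge\frac{\gamma^{2/3}}{16}V(T)\qquad\text{for all }T\ge4\gamma^{-1/3}\tau_{\max}.$$

*No warm-up depending only on γ and $\tau_{\max}$ permits a deterministic guarantee above $4\gamma^{2/3}$.*

*Proof.* The second claim is Proposition 4.2(b). For the first, scale costs so that $\tau_{\max}=1$, and assume $V$ is not identically zero. Put

$$\epsilon=\gamma^{1/3}/4\le1/64,\qquad N=1/(8\epsilon)\ge8,\qquad\theta_0=3\epsilon^2.$$

Lemma 5.2(b) applies, since $\gamma(1-\theta_0)(N-2)\ge64\epsilon^3\cdot\frac12\cdot\frac{3}{32\epsilon}=\theta_0$.

Say that a list *serves* $T$ if $z(G_{\langle T\rangle})\ge\epsilon^2V(T)$. Extending a list preserves this property. We maintain a list of cost $t$ and a number $k_0\ge1/\epsilon$ such that

$$\text{every }T\in[1/\epsilon,k_0)\text{ is served},\qquad t+3\le3\epsilon k_0. \tag{7}$$

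Initially the list is empty and $k_0=1/\epsilon$. Each phase chooses three budgets.

- Let $K$ maximize $V(b)/b^2$ over $b\ge k_0$. Put $U(b)=V(K)(b/K)^2$, so that $V\le U$ on $[k_0,\infty)$.
- Let $k_1\in[k_0,K]$ be the least number such that $V\ge25\epsilon^2U$ on $[k_1,K]$. It exists by right-continuity.
- Let $k_2$ maximize $V(b)/b^N$ over $b\ge k_1$. Since $N>2$, we have $k_2\le K$.

With $\ell=5\epsilon k_1$, the phase appends three parts:

1. the shortest prefix of Forward$(\emptyset,S_K)$ of cost at least ℓ, or all of it if there is none;
2. the set $S_{k_2}$, ordered by Lemma 5.2(b);
3. the sets $S_b$ for those $b\in\{K,K/2,K/4,\dots\}$ that exceed $k_2$, in increasing order of $b$.

Part 1 ends by time $w=t+\ell+1$, and (7) gives $w+2\le8\epsilon k_1=k_1/N$. We check three ranges of $T$.

*Range $k_0\le T<k_1$.* Some $b\in[T,k_1)$ has $V(b)<25\epsilon^2U(b)$, so $V(T)\le U(\ell)$. With $u=\min(T,\ell)$, we obtain

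$$V(T)\le U(u)\le5\epsilon\,\frac uK\,V(K).$$

Since $T-t-1\ge T/2$, by time $T$ part 1 has supplied either all of $S_K$ or a prefix of cost at least $u/2$. By Lemma 5.1, the value is at least

$$\frac{\gamma u}{2K}V(K)\ge\frac{\gamma}{10\epsilon}V(T)\ge\epsilon^2V(T).$$

*Range $k_1\le T<w+k_2$.* The finished prefix of part 2 is either all of $S_{k_2}$ or has cost at least $T-w-1$. In both cases its value is at least

$$\theta_0\Big(\frac{T-w-2}{k_2}\Big)^NV(k_2)\ge\theta_0\Big(1-\frac1N\Big)^N\Big(\frac T{k_2}\Big)^NV(k_2)\ge\epsilon^2V(T).$$

Here we used $(1-1/N)^N\ge1/3$ and the choice of $k_2$.

*Range $w+k_2\le T<K/\epsilon$.* Part 2 is finished. By summing a geometric series, each $S_b$ in part 3 finishes by time $w+2b\le5b/2$. Suppose $S_b$ is the first one unfinished at $T$. The preceding optimal set is finished, and its budget $b'$ lies in $[k_1,K]$ and is at least $b/2$. Its value is

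$$V(b')\ge25\epsilon^2U(b/2)=\epsilon^2U(5b/2)\ge\epsilon^2V(T).$$

If all sets are finished, the value is at least $V(K)=\epsilon^2U(K/\epsilon)\ge\epsilon^2V(T)$.

The new cost $t'$ satisfies $t'+3\le w+2K+3\le3K$, because $w+2\le K/8$ and $K\ge64$. So (7) holds with $K/\epsilon$ in place of $k_0$. After finitely many phases $k_0>\tau(\mathcal H)$. We then convert the list to an ordering as in Section 2, and that ordering serves all later times as well. □

Our last result needs no subset selection. Its leading constant exceeds $1-e^{-\gamma}$ for every $\gamma<1$. Indeed, $1-(1-e^{-\gamma})/\gamma=\int_0^1(1-e^{-\gamma s})\,ds$ is concave in γ, so it is at least $\gamma/e$, which is greater than $e^{-1/\gamma}$.

**Theorem 5.6.** *For $0<\eta\le1/4$, solving $O(1+\eta^{-1}\log|\mathcal H|)$ convex programs yields a random ordering with*

$$\mathbb E\,z(G_{\langle T\rangle})\ge\big(\gamma(1-e^{-1/\gamma})-4\eta\big)V(T)\qquad\text{for all }T\ge\tau_{\max}/\eta^3.$$

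*Proof.* Scale costs so that $\tau_{\max}=1$. For $q\in[0,1]^{\mathcal H}$ and $y$ supported where $q$ is positive, let

$$\Gamma(y,q)=F(y)-\gamma\sum_{h:q_h>0}y_h^2\Big(\frac1{q_h}-1\Big).$$

This function is jointly concave, because $F+\gamma\|\cdot\|^2$ is concave and $y_h^2/q_h$ is convex. Let $g(b)$ be its maximum subject to $\sum_h\tau(h)q_h\le b$. Then $g$ is concave, $g(0)=0$ and $g\ge V$. In particular, $g(b)/b$ is nonincreasing.

For each $j\ge0$ with $b_j=(1+\eta)^j\le\tau(\mathcal H)$, compute a maximizer $(y^j,q^j)$ for budget $b_j$. Draw independent uniform $\xi_h\in[0,1)$ and put

$$p^j_h=\min\Big\{1,\ \eta\sum_{l<j}q^l_h\Big\},\qquad A_j=\{h:\xi_h<p_h^j\}.$$

These sets are nested. Take any ordering that has all of them as prefixes.

We may assume $\eta^{-3}\le T<\tau(\mathcal H)$. Let $j$ be the largest index with $b_j\le(1-\eta)T$, and put $i=\max\{0,j-\lfloor1/(\gamma\eta)\rfloor\}$. The point

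$$(y,q)=\gamma\eta\sum_{l=i}^{j-1}(y^l,q^l)$$

is a convex combination of maximizers and $(0,0)$. Therefore

$$\Gamma(y,q)\ge\gamma\eta\sum_{l=i}^{j-1}g(b_l)\ge\gamma\,\frac{b_j-b_i}{T}\,g(T).$$

We have $b_j\ge(1-2\eta)T$ and

$$b_i\le\max\{1,\ Te^{-(1-\eta/2)/\gamma}\}\le(e^{-1/\gamma}+\eta)T.$$

Hence $\Gamma(y,q)\ge(\gamma(1-e^{-1/\gamma})-3\eta)g(T)$.

Set $X_h=y_h/p^j_h$ for $h\in A_j$, and $X_h=0$ otherwise. The coordinates are independent and $\mathbb EX=y$. Since $p^j_h\ge\min\{1,q_h/\gamma\}$, we have $1/p^j_h-1\le\gamma(1/q_h-1)$ whenever $q_h>0$. By (1) and the unit diagonal of $C$,

$$\mathbb E\,z(A_j)\ge\mathbb EF(X)\ge F(y)-\sum_{h:q_h>0}y_h^2\Big(\frac1{p^j_h}-1\Big)\ge\Gamma(y,q).$$

It remains to discard the outcomes in which $Y=\tau(A_j)$ exceeds $T$. We have $\operatorname{Var}Y\le\mathbb EY\le b_j\le(1-\eta)T$. If $Y>T$, then $Y-\mathbb EY\ge\eta Y$, and so

$$z(A_j)\le g(Y)\le g(T)\frac YT\le g(T)\frac{(Y-\mathbb EY)^2}{\eta^2T^2}.$$

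These outcomes contribute at most $g(T)/(\eta^2T)\le\eta g(T)$ to the expectation. In all other outcomes $A_j\subseteq G_{\langle T\rangle}$. The theorem follows from $g(T)\ge V(T)$ and $z\ge0$. □

Theorem 5.3 settles the deterministic problem posed in [8] exactly for $\gamma\le1/2$. Theorems 5.4 and 5.5 settle its randomized and large-budget forms up to constant factors, using different orderings. We have not determined the exact deterministic ratio for $1/2<\gamma<1$, nor the best uniform ratio attainable with polynomial training time.
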